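\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Subpolynomial Online Navigation\\ via Minimax and Posterior Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A robot with no map must reach a wall at distance $n$ through a field of axis-parallel rectangular obstacles. The best deterministic competitive ratio is $\Theta(\sqrt n)$. For randomized robots, the best upper bound we know of is $O(n^{4/9}\log n)$, from 1996, and it has been open whether a polynomial loss is unavoidable. We show that it is not: the ratio is at most $2^{O(\sqrt{\log n})}$, whether the target is a wall or a point. In every fixed dimension $d\ge3$, we show that the randomized ratio of the wall problem is $n^{1-1/(d-1)}$ up to polylogarithmic factors. This determines the exponent in all dimensions.

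\medskip
\noindent The proof takes the minimax and posterior matching method of Kesselheim, Molinaro, Patton and Singla to a setting where the algorithm pays for what it observes. The robot draws two guesses from the posterior of the shortest path's position, tries both, and keeps the one that gets farther. A martingale inequality for the posterior shows that these races lose only a constant factor per length scale.
\end{abstract}

\section{Introduction}

Navigation in unknown terrain is one of the oldest problems in competitive analysis. In the version introduced by Papadimitriou and Yannakakis \cite{PY91}, a robot moves in the plane among disjoint axis-parallel rectangles, which it discovers as it goes. Its target is at distance $n$, and its walk is compared with the shortest obstacle-free path. They showed that every deterministic robot loses a factor $\Omega(\sqrt n)$. Blum, Raghavan and Schieber \cite{BRS97} matched this bound. The hard case is the \emph{wall problem}, where the target is an entire line.

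Randomized robots are much less well understood. Berman, Blum, Fiat, Karloff, Ros\'en and Saks \cite{BBF96} showed that randomization helps, with a ratio of $O(n^{4/9}\log n)$. To our knowledge this has not been improved. The lower bounds of \cite{KRR94,BKRS00}, which come from server problems, grow more slowly than $\log n$.

\begin{quote}
\emph{Must a randomized robot lose a polynomial factor in $n$?}
\end{quote}

If the robot could see every obstacle on the line through its position parallel to the wall, it would essentially face a metrical task system on a line, where polylogarithmic ratios are known \cite{BCLL19}. But it sees only the places it visits, and looking elsewhere costs as much as going there.

We answer the question in the negative, using an idea of Kesselheim, Molinaro, Patton and Singla \cite{KMPS26}. By minimax, it is enough to handle an arbitrary known prior. Given the prior, their algorithms imitate the posterior of the offline optimum, and the analysis reduces to an inequality for this martingale. In their problems each request is revealed in full. A posterior, however, is defined no matter how little the algorithm has seen. For navigation this leads to the following rule.

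\begin{quote}
\textbf{Racing rule.} Draw two independent samples from the posterior of the optimal path's sideways position. Try to advance near each of them, starting from the same point, and continue from whichever attempt ends closer to the wall.
\end{quote}

\subsection{An Illustrative Example: One Good Lane}

We first describe the idea informally. Divide a corridor into $K$ lanes, and suppose that the optimal path stays in one unknown lane $c$. Cut this path into $m$ pieces, which are also unknown. Suppose we have a subroutine that gets us past the current piece when it is run in lane $c$. In the other lanes it promises nothing.

Cycling through the lanes takes up to $Km$ calls. The trouble is that a call in lane $c$ need not look special. A piece may consist mostly of sideways movement, so a short advance does not rule out a lane. Also, the other lanes may be just as good at the one moment when $c$ is tested.

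Now apply the racing rule. If a sampled lane often keeps pace with $c$, then we often pass a piece, and $O(m)$ such rounds suffice. Otherwise $c$ would win almost every race, while by symmetry a sampled lane wins at most half of its races. So a race involving $c$ should raise its posterior probability $p_c$ by a constant factor. Such a race occurs about once in $1/p_c$ rounds, which suggests that learning takes $K+K/2+K/4+\dots=O(K)$ rounds. We will prove that $O(K+m)$ calls do suffice.

\subsection{Our Contributions and Technical Overview}

\subsubsection{Model}

Fix a dimension $d\ge2$ and let $k=d-1$. Constants may depend on $d$. We write points as $(x,y)\in\R\times\R^k$, and call $x$ the \emph{abscissa} and $y$ the \emph{sideways position}. A \emph{scene} is a family of disjoint, bounded, open, axis-parallel boxes whose sides all have length at least $1$. A point is \emph{free} if it lies in no box. In particular, the boundary of every box is free, so the robot can squeeze between boxes that touch. Only finitely many boxes meet any bounded set.

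The robot starts at the origin, which is free, and moves through free points. It knows its position and senses boxes only by touch. In the wall problem it must reach the hyperplane $x=n$, where $n\ge2$. In \emph{point-to-point navigation} it must reach a given free point at Euclidean distance $n$. Let $\OPT$ be the length of a shortest free path to the target. A randomized robot is \emph{$\rho$-competitive} if in every scene its expected walk has length at most $\rho\cdot\OPT$. The scene is fixed before the robot tosses its coins.

\subsubsection{Results}

\begin{theorem}\label{thm:plane}
The wall problem in the plane has a $2^{O(\sqrt{\log n})}$-competitive randomized robot.
\end{theorem}

\begin{theorem}\label{thm:high}
For every fixed $d\ge3$, the optimal randomized competitive ratio of the wall problem is at least $\Omega(n^{1-1/(d-1)})$ and at most $O(n^{1-1/(d-1)}\log^{O(1)}n)$.
\end{theorem}

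\begin{theorem}\label{thm:point}
Point-to-point navigation in the plane has a $2^{O(\sqrt{\log n})}$-competitive randomized robot.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Problem} & \textbf{Deterministic} & \textbf{Randomized, earlier} & \textbf{This paper}\\
\midrule
Wall or point, $d=2$ & $\Theta(\sqrt n)$ \cite{PY91,BRS97} & $O(n^{4/9}\log n)$ \cite{BBF96} & $2^{O(\sqrt{\log n})}$\\
Wall, $d=3$ & $\Theta(n^{2/3})$ \cite{BRS97} & $O(n^{2/3})$ \cite{BRS97} & $\widetilde\Theta(\sqrt n)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios in two and three dimensions.}
\end{table}

\subsubsection{Races as the analytic engine}

We build routines at increasing length scales. A routine of radius $r$ and duration $\lambda$ promises to get past the next $\lambda$ units of the optimal path, provided that it starts within sideways distance $r$ of that path. In the plane, to multiply both $r$ and $\lambda$ by $q$, we use $O(q)$ lanes and $q$ pieces. Racing does this with $O(q)$ calls to the smaller routine, where cycling would use about $q^2$. So the cost per unit of the optimal path is multiplied by only a constant at each scale, apart from an additive $O(q^2)$ for changing lanes. With $J$ scales and $q\approx n^{1/J}$, the ratio is $2^{O(J)}n^{2/J}$.

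The only probabilistic ingredient is the analysis of a single race. If $p^{(t)}$ is the posterior of the good lane, then $\sum_a (p^{(t)}_a)^{1/2}$ is a supermartingale. Its decrease pays for the rounds in which the good lane outperforms a posterior sample (Lemma~\ref{lem:martingale}).

\subsection{Limitations and Comparison to Bandit Algorithms}

Our results determine the exponent of $n$, but not the exact order of growth. In particular, we do not know whether the planar ratio is polylogarithmic. We also measure only the distance walked. The racing strategy solves a finite game and is therefore computable, but we make no claim about its running time.

The race is an adversarial dueling bandit problem \cite{YBKJ12,DHS15}, and we do not claim its regret bound as new in online learning. Our proof of it is the information-ratio argument of Russo and Van Roy \cite{RV16}, with the square-root potential of Lattimore and Szepesv\'ari \cite{LS19}. The new part is the recursive reduction from navigation to races, in which comparing two lanes replaces a measure of progress that the robot cannot observe.

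\subsection{Further Related Work}

The closest earlier work is \cite{BBF96}, and Berman \cite{Ber98} surveys the area. Blum, Raghavan and Schieber \cite{BRS97} split point-to-point navigation into the wall problem and a \emph{room problem}. The deterministic ratio of the latter is $\Theta(\log n)$ \cite{BBFY94}. Section~\ref{sec:point} uses this split and the recursive room algorithm of \cite{BRS97}. Blum and Chalasani \cite{BC00} study repeated trips through one scene. The randomized ratio of layered graph traversal, another problem from \cite{PY91}, was brought down to quadratic in the width in \cite{BCR22}.

Sampling from the posterior goes back to Thompson \cite{Tho33}. It was combined with minimax for bandit problems in \cite{BDKP15}, and it is the form of posterior matching that \cite{KMPS26} use for integral load balancing. Our tradeoff between the number of scales and the loss per scale resembles the one in edit distance approximation \cite{AKO10}.

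\section{Racing Lanes}\label{sec:race}

\begin{definition}[Race game]
There are $K$ lanes and $N$ rounds. Before round $t$, an adversary who knows the player's earlier choices fixes hidden scores $\xi_t(1),\dots,\xi_t(K)\in\R$. The player then chooses an ordered pair of lanes $(a_t,b_t)$, possibly equal, and learns whether $\xi_t(a_t)>\xi_t(b_t)$.
\end{definition}

\begin{theorem}\label{thm:race}
The player has a randomized strategy such that, for every adversary and every lane $c$,
\[
\E\,\big|\{t\in[N]:\xi_t(c)>\xi_t(b_t)\}\big|~\le~\frac N2+\sqrt{2KN}.
\]
\end{theorem}

Only the relative order of the scores matters. A pure strategy of the opponent therefore consists of a lane $c$ and a map from histories of pairs to weak orderings of the lanes. Both sides have finitely many pure strategies. By von Neumann's minimax theorem, it suffices to prove the bound in expectation when the opponent's strategy, including $c$, is drawn from a known prior.

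\textbf{Posterior matching.} Let $\cF_t$ be generated by the pairs and answers of the first $t$ rounds, and let $p^{(t)}_a=\Pr[c=a\mid\cF_t]$. In round $t$, the player uses fresh coins to draw $a_t$ and $b_t$ independently from $p^{(t-1)}$.

Fix $t$ and write $p=p^{(t-1)}$. For lanes $a,b$ in the support of $p$, define
\[
q_{ab}=\Pr[\xi_t(a)>\xi_t(b)\mid\cF_{t-1}],\qquad
q^*_{ab}=\Pr[\xi_t(a)>\xi_t(b)\mid\cF_{t-1},\,c=a].
\]
The advantage of the true lane over a posterior sample is $g_t=\sum_{a,b}p_ap_b\,(q^*_{ab}-q_{ab})$. The key inequality bounds its total size.

\begin{lemma}\label{lem:martingale}
For every prior, $\E\sum_{t\in[N]}g_t^2\le 2K$.
\end{lemma}

We first use the lemma to prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:race}]
Given $\cF_{t-1}$, the lane $b_t$ is independent of $(c,\xi_t)$. Since $q_{ab}+q_{ba}\le1$,
\[
\Pr[\xi_t(c)>\xi_t(b_t)\mid\cF_{t-1}]=\sum_{a,b}p_ap_b\,q^*_{ab}=\sum_{a,b}p_ap_b\,q_{ab}+g_t\le\frac12+g_t .
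\]
Sum over $t$. By Cauchy--Schwarz and Lemma~\ref{lem:martingale}, $\E\sum_tg_t\le\sqrt{2KN}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
Let $\Phi_t=\sum_a(p^{(t)}_a)^{1/2}$, so that $0\le\Phi_t\le\sqrt K$. Condition on $\cF_{t-1}$ and on $(a_t,b_t)=(a,b)$. The choice of pair says nothing about the opponent, so each $p^{(t)}_i$ has conditional mean $p_i$. By Jensen's inequality, no term of $\Phi$ increases in expectation.

For lane $a$ we can say more. Write $q=q_{ab}$ and $q^*=q^*_{ab}$. By Bayes' rule, $p^{(t)}_a$ equals $p_aq^*/q$ with probability $q$, and equals $p_a(1-q^*)/(1-q)$ with probability $1-q$. Its square root therefore has mean
\[
\sqrt{p_a}\,\Big(\sqrt{qq^*}+\sqrt{(1-q)(1-q^*)}\Big)~\le~\sqrt{p_a}\,\Big(1-\tfrac12(q^*-q)^2\Big).
\]
To check this inequality, put $q=\cos^2\alpha$ and $q^*=\cos^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. The bracket on the left is $\cos(\alpha-\beta)\le1-\frac12\sin^2(\alpha-\beta)$, and $|q^*-q|=|\sin(\alpha+\beta)\sin(\alpha-\beta)|\le|\sin(\alpha-\beta)|$.

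Averaging over the pair gives
\[
\E[\Phi_{t-1}-\Phi_t\mid\cF_{t-1}]~\ge~\frac12\sum_{a,b}p_a^{3/2}p_b\,(q^*_{ab}-q_{ab})^2 .
\]
Hence, by Cauchy--Schwarz,
\[
g_t^2\le\Big(\sum_{a,b}p_a^{1/2}p_b\Big)\Big(\sum_{a,b}p_a^{3/2}p_b\,(q^*_{ab}-q_{ab})^2\Big)\le2\sqrt K\;\E[\Phi_{t-1}-\Phi_t\mid\cF_{t-1}].
\]
Taking expectations and summing over $t$ gives at most $2\sqrt K\,\Phi_0\le2K$.
\end{proof}

\section{The Wall Problem}\label{sec:wall}

The definitions and lemmas of this section hold in every dimension. For later use, we allow the wall to be at any known abscissa $w\in(0,n]$. A procedure that reaches the wall ends there, and a procedure started on the wall does nothing. All walks consist of axis-parallel segments. Their \emph{$x$-length} counts the segments parallel to the $x$-axis, in either direction, and their \emph{sideways length} counts the others.

Let $D\ge n$ be a guess for $\OPT$. \textbf{We measure all sideways distances and lengths in units of $D/n$.} In these units the optimal path has the following description.

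\begin{definition}[Guide]
A \emph{guide} is a pair of functions $X:[0,\infty)\to[0,w]$ and $Y:[0,\infty)\to\R^k$ such that $X$ is nondecreasing and $1$-Lipschitz, $Y$ is $1$-Lipschitz in $\|\cdot\|_\infty$, and
\begin{equation}\label{eq:guide}
X(s)<x\le X(s')\quad\Longrightarrow\quad(x,Y(u))\text{ is free for some }u\in[s,s'].
\end{equation}
\end{definition}

\begin{definition}[Routine]
An \emph{$(r,\lambda,T,H)$-routine} is a randomized procedure with the following properties, in every scene and from every free starting point $(x,y)$ with $x\le w$. Let $x'$ be its final abscissa.
\begin{enumerate}
\item[(i)] Deleting closed detours from its walk leaves a path along which the abscissa never decreases. In particular, $x'\ge x$.
\item[(ii)] Its walk always has sideways length at most $T$ and $x$-length at most $H(x'-x)$.
\item[(iii)] For every guide and every $s$ with $x\ge X(s)$ and $\|y-Y(s)\|_\infty\le r$, we have $\Pr[x'\ge X(s+\lambda)]\ge 9/10$.
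\end{enumerate}
\end{definition}

A routine knows neither the guide nor $s$, and it need not know whether it succeeded. A routine of long duration solves the wall problem.

\begin{lemma}\label{lem:reduction}
Let $\lambda\ge2n$, and suppose that there is an $(r,\lambda,T,H)$-routine for every $D\ge n$. Then some robot reaches the wall with a walk of expected length $O\big((T/n+H)(n+\OPT)\big)$.
\end{lemma}

\begin{proof}
Suppose first that $D>\OPT$. Take a free path $(P_x(t),P_y(t))$ of length at most $D$ from the origin, parametrized by Euclidean arc length and stopped when it first meets the wall. Let $M(t)=\max_{t'\le t}P_x(t')$ and $s(t)=M(t)+tn/D$. The function $s$ is continuous, strictly increasing and at most $2n$. Set $X(s(t))=M(t)$ and $Y(s(t))=P_y(t)$, and keep both constant after the path ends. Both functions are $1$-Lipschitz in our units. Property \eqref{eq:guide} holds because the path has abscissa $x$ when $M$ first equals $x$. So $(X,Y)$ is a guide with $X(0)=0$, $Y(0)=0$ and $X(2n)=w$. By (iii), the routine started at the origin reaches the wall with probability at least $9/10$.

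The robot runs the routine with $D=n,2n,4n,\dots$, and retraces its walk to the origin after each failure. One attempt has true length at most $2(TD/n+Hn)\le2(T/n+H)D$. The first guess above $\OPT$ is at most $2(n+\OPT)$. From then on the cost bound doubles with each attempt, while the probability of needing that attempt falls by a factor of at least $10$. Summing the two geometric series proves the lemma.
\end{proof}

\subsection{Warm-up: Passing One Obstacle}

We need two elementary moves. The first changes the sideways position without losing ground.

\begin{lemma}[Steering]\label{lem:steer}
From a free point $(x,y)$ with $x\le w$, and for any $y'$, the robot can reach either the wall or a point with sideways position $y'$. The abscissa never decreases along the way, and the sideways length is at most $\|y-y'\|_1$.
\end{lemma}

\begin{proof}
Correct the coordinates of $y$ one at a time. When a box blocks the way, slide along its face in the $+x$ direction to the end of the box, and resume. That box can never block the robot again. The walk stays in a bounded set, so it meets finitely many boxes and terminates.
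\end{proof}

The second move is a routine of duration $1$.

\begin{lemma}\label{lem:base}
For every $r\ge1$ there is an $(r,1,8kr,1)$-routine.
\end{lemma}

\begin{proof}
Walk in the $+x$ direction for distance $1$. If a box $O$ blocks the way first, walk along its front face for distance $2r$ and back, in each of the $2k$ sideways directions. On finding an edge of the face, walk distance $1$ in the $+x$ direction along the side of $O$, and stop. If no edge is found, give up. Properties (i) and (ii) are immediate.

For (iii), suppose first that the robot does not give up. Then $x'\ge\min\{w,x+1\}\ge X(s+1)$. If it gives up, then $O$ contains every point with abscissa in $(x',x'+1)$ and sideways position within $\ell_\infty$-distance $2r$ of $y$. Suppose that $x'<X(s+1)$. Since $x'\ge X(s)$, property \eqref{eq:guide} gives a free point $(x'',Y(u))$ with $x''\in(x',x'+1)$ and $u\in[s,s+1]$. But $\|Y(u)-y\|_\infty\le r+1\le2r$, so this point lies in $O$, a contradiction.
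\end{proof}

\subsection{Extending to Larger Scales via Racing}

The next lemma increases the radius and the duration together. Its cost depends on the maximum of the two gains, and not on their product.

\begin{lemma}[Scaling up]\label{lem:scale}
Suppose that there is an $(r,\lambda,T,H)$-routine with $H\ge1$. Let $q$ and $m$ be positive integers with $m\lambda\le r/2$. Then there is a $(qr,\,m\lambda,\,T',\,5H)$-routine with
\[
T'=C\cdot\max\{q^k,m\}\cdot(T+qr),
\]
where $C\ge5$ depends only on $d$.
\end{lemma}

Before proving the lemma, we deduce the planar bound.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Here $k=1$. Fix an integer $J\ge1$, and let $q=\lceil(2n)^{1/J}\rceil$. Put $r_j=2q^{j+1}$ and $\lambda_j=q^j$. Lemma~\ref{lem:base} gives an $(r_0,\lambda_0,T_0,1)$-routine with $T_0=16q$. Since $q\lambda_{j-1}=r_{j-1}/2$, Lemma~\ref{lem:scale} with $m=q$ gives $(r_j,\lambda_j,T_j,5^j)$-routines with
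\[
\frac{T_j}{q^j}=C\Big(\frac{T_{j-1}}{q^{j-1}}+2q^2\Big).
\]
By induction, $T_j/q^j\le16q^2(2C)^j$. We have $2n\le\lambda_J\le2^J\cdot2n$ and $\OPT\ge n$. So Lemma~\ref{lem:reduction} gives the ratio $2^{O(J)}n^{2/J}$. Take $J=\lceil\sqrt{\log_2n}\,\rceil$.
\end{proof}

Already $J=5$ gives the ratio $O(n^{2/5})$, which improves on $O(n^{4/9}\log n)$.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $(x,y)$ be the starting point. The \emph{lanes} are the sideways positions $y+rz$ with $z\in\{-q,\dots,q\}^k$. There are $K\le(3q)^k$ of them. Let $N=200\max\{K,m\}$. A \emph{trial} in lane $a$ steers to $a$ by Lemma~\ref{lem:steer}, and then runs the given routine with fresh coins.

The new routine plays nine races in succession, all on these lanes. Each race has $N$ rounds and uses a fresh copy of the strategy of Theorem~\ref{thm:race}. A round goes as follows.
\begin{enumerate}
\item Obtain the pair $(a_t,b_t)$ from the strategy.
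\item Perform a trial in lane $a_t$, retrace it, and perform a trial in lane $b_t$. If $a_t=b_t$, perform only one trial.
\item Tell the strategy whether the trial in $a_t$ ended at a strictly larger abscissa than the trial in $b_t$. If it did, retrace the second trial and walk the first one again.
\end{enumerate}
Each round thus ends at the endpoint of the better trial.

\emph{Cost.} Apart from a closed detour, a round consists of its better trial. This gives (i). Each trial has $x$-length at most $H$ times its own advance in abscissa, which is at most the advance of the round. A round consists of at most five traversals of trials, so the bound $5H$ follows.

A round that does not start on the wall starts within $\ell_1$-distance $T$ of a lane. Any two lanes are within $\ell_1$-distance $2kqr$. So a trial has sideways length at most $2T+2kqr$. The total is at most $9N\cdot5\cdot(2T+2kqr)$, which is at most $T'$ for $C=18000\,k\,3^k$. This gives (ii).

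\emph{Progress.} Fix a guide and a time $s$ with $x\ge X(s)$ and $\|y-Y(s)\|_\infty\le qr$. Choose a lane $c$ with $\|c-Y(s)\|_\infty\le r/2$. Since $m\lambda\le r/2$,
\begin{equation}\label{eq:inlane}
\|c-Y(s+i\lambda)\|_\infty\le r\qquad\text{for }i=0,\dots,m.
\end{equation}
Between rounds, let the \emph{level} be the largest $i\le m$ such that the robot's abscissa is at least $X(s+i\lambda)$. The level never decreases. We must show that it reaches $m$ with probability at least $9/10$.

Consider one race, and condition on everything before it. Draw in advance independent coins $\omega_{t,a}$ for a trial in each round $t$ and each lane $a$. Let $\xi_t(a)$ be the abscissa at which a trial in lane $a$ would end, if it started where round $t$ starts and used the coins $\omega_{t,a}$. Once all the $\omega_{t,a}$ are fixed, $\xi_t$ is a function of the pairs chosen before round $t$. These scores are therefore a valid adversary in the race game. As $N\ge200K$, Theorem~\ref{thm:race} shows that at most $0.6N$ rounds have $\xi_t(c)>\xi_t(b_t)$ in expectation.

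Call round $t$ \emph{unlucky} if it starts at a level $i<m$ and $\xi_t(c)<X(s+(i+1)\lambda)$. Steering to $c$ leads either to the wall or to a point $(x'',c)$ with $x''\ge X(s+i\lambda)$. The coins $\omega_{t,c}$ are independent of the earlier rounds. So \eqref{eq:inlane} and property (iii) of the given routine show that each round is unlucky with probability at most $0.1$.

Call a round \emph{bad} if it is unlucky or has $\xi_t(c)>\xi_t(b_t)$. The expected number of bad rounds is at most $0.7N$. A round that starts below level $m$ and is not bad raises the level, because it ends at an abscissa of at least $\xi_t(b_t)\ge\xi_t(c)$. Hence, if the race ends below level $m$, more than $N-m\ge0.995N$ rounds are bad. By Markov's inequality this has probability less than $3/4$. All nine races end below level $m$ with probability at most $(3/4)^9<1/10$, which gives (iii).
\end{proof}

\section{Higher Dimensions}\label{sec:high}

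We now prove Theorem~\ref{thm:high}. Throughout this section, $k=d-1\ge2$.

\subsection{Upper Bound}

Multiplying the radius by $q$ now takes about $q^k$ trials, so we may multiply the duration by $q^k$ at no extra charge. This lets us use only $O(\log\log n)$ scales.

Let $V=\lceil\frac1k\log_2(2n)\rceil$ and $h=2^{(k-1)V+k+1}$, so that $h=O(n^{1-1/k})$. Starting from $u_0=0$, define
\[
u_{j+1}=u_j+1+\Big\lfloor\tfrac12\min\{u_j,\;V-u_j-1\}\Big\rfloor
\]
until $u_J=V$. While the minimum is attained by its first term, $u_j+1$ grows by a factor of at least $3/2$ per step. After that, $V-u_j$ at least halves in each step. So $J=O(\log(V+1))$. Since $k\ge2$, we also have
\begin{align}
u_{j+1}&\le ku_j+1,\label{eq:travel}\\
ku_{j+1}&\le ku_j+k+\tfrac k2(V-u_j)\le(k-1)V+k+u_j.\label{eq:static}
\end{align}

Put $r_j=h2^{u_j}$ and $\lambda_j=2^{ku_j}$. Lemma~\ref{lem:base} gives an $(r_0,\lambda_0,T_0,1)$-routine with $T_0=8kh$. Inequality \eqref{eq:static} says that $\lambda_{j+1}\le r_j/2$. So we can apply Lemma~\ref{lem:scale} with $q=2^{u_{j+1}-u_j}$ and $m=q^k$. This gives $(r_j,\lambda_j,T_j,5^j)$-routines with
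\[
\frac{T_{j+1}}{h\lambda_{j+1}}=C\Big(\frac{T_j}{h\lambda_j}+2^{u_{j+1}-ku_j}\Big)\le C\Big(\frac{T_j}{h\lambda_j}+2\Big),
\]
where the last step uses \eqref{eq:travel}. Hence $T_J\le8k(2C)^Jh\lambda_J$. As $2n\le\lambda_J=O(n)$, Lemma~\ref{lem:reduction} gives the ratio $O((2C)^Jh)=O(n^{1-1/k}\log^{O(1)}n)$. \qed

\subsection{Lower Bound}

We hide a straight passage in a staggered brick pattern. In this subsection all lengths are in their true units. Let $q=\lceil n^{1/k}\rceil$ and $h=n/q$. We take $n$ large, so that in particular $h\ge2d$.

\textbf{The base scene.} For each integer $i$, take the grid of side $h$ in $\R^k$, shifted by $ih/d$ in every coordinate. The scene $S$ contains the box $(i,i+1)\times Q$ for every open cell $Q$ of this grid.

At a free point with $i<x<i+1$, some sideways coordinate is congruent to $ih/d$ modulo $h$. There are only $d-1$ sideways coordinates. So a path that crosses $d$ consecutive slabs uses the same coordinate in two of them, with different residues, and has length at least $h/d$. Thus every free path from the origin to the wall in $S$ has length at least $\lfloor n/d\rfloor h/d$.

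\textbf{The hidden passage.} For $z\in\{0,\dots,q-1\}^k$, let $y^z=hz+\frac h{2d}(1,\dots,1)$. Obtain $S_z$ from $S$ by cutting each box that meets the line $y=y^z$ along the hyperplane $y_1=y^z_1$. The new sides have length at least $h/(2d)\ge1$, so $S_z$ is a scene. Both the hyperplane $x=0$ and the line $y=y^z$ are free in $S_z$, which gives $\OPT\le dn$. The scenes $S$ and $S_z$ differ only within $\ell_\infty$-distance $h$ of this line.

Fix the robot's coins, and follow its walk in $S$ for length $L=\varepsilon nh$, where $\varepsilon=1/(4d^25^k)$. It has not yet reached the wall. Cut this walk into at most $\varepsilon n+1$ pieces of length at most $h$. Each piece comes within distance $h$ of at most $5^k$ of the lines $y=y^z$. In total the walk comes that close to at most $5^k(\varepsilon n+1)\le n/2\le q^k/2$ lines.

For every other $z$, the robot follows the same walk in $S_z$ and pays at least $L$. Averaging over $z$ and the coins, some $S_z$ has expected cost at least $L/2$. The ratio is therefore at least $\varepsilon h/(2d)=\Omega(n^{1-1/k})$. \qed

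\section{Point-to-Point Navigation}\label{sec:point}

We return to the plane, with $+x$ pointing east and $+y$ pointing north. An \emph{east--north walk} heads east, and slides north whenever it is blocked. Other pairs of perpendicular directions are defined in the same way. The length of such a walk equals its $\ell_1$ displacement.

A \emph{staircase of size $(a,b)$} for a point $t$, where $a,b\ge0$, is a free path from $t-(a,0)$ to $t-(0,b)$ that consists of eastward and southward segments. The next lemma is the room algorithm of Blum, Raghavan and Schieber \cite{BRS97}. Appendix~\ref{app:room} proves it in the form we need.

\begin{lemma}\label{lem:room}
Suppose that the robot stands on a known staircase of size $(a,b)$ for a free point $t$, with $a\le n$. Then it can reach $t$ by a walk of length $(n+b)\,2^{O(\sqrt{\log n})}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
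Translate the target to the origin, and reflect so that both coordinates of the start are nonpositive. Take an east--north walk until it meets a coordinate axis. This costs at most $2n$. After exchanging the axes if necessary, the robot is at $(-a,0)$ with $0\le a\le n$. If $a=0$, it is done.

Otherwise, there is a free path of length at most $2n+\OPT\le3\,\OPT$ from this point to the wall $x=0$. Run the planar algorithm of Section~\ref{sec:wall} with $w=a$, and let $L$ be the length walked. Then $\E L\le2^{O(\sqrt{\log n})}\,\OPT$. By property (i), the robot now knows a free path $\Pi$ from $(-a,0)$ to the wall along which $x$ never decreases. After a reflection, $\Pi$ ends at $(0,-b)$ with $0\le b\le L$.

Let $R$ be the set of points with $-a\le x\le0$ that lie on or above $\Pi$. From $(0,-b)$, head west, and turn north whenever going west would enter a box or leave $R$. Stop on reaching the $x$-axis. Each turn happens on the side of a box or on a vertical segment of $\Pi$, so the way north is free. This walk stays in $R$, and in reverse it is a staircase of size $(a',b)$ with $a'\le a$. It has length at most $n+L$. By Lemma~\ref{lem:room}, the robot then reaches the target at a further cost of $(n+L)\,2^{O(\sqrt{\log n})}$. Taking expectations proves the theorem.
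\end{proof}

\section*{AI Disclosure}
The results and text of this paper were produced by an AI system.

\appendix
\section{Proof of Lemma~\ref{lem:room}}\label{app:room}

Fix an integer $q\ge2$. We prove the following statement by induction on $j$, for points $t$ that need not be free.

\begin{quote}
Suppose that the robot stands on a known staircase of size $(a,b)$ for $t$, where $a\le A<q^j$ and $b\le B$. Then it can reach $t$, or the southwest corner of the box containing $t$, by a walk of length at most $f_j(A+B)$. Here $f_0=2$ and $f_j=2f_{j-1}+9q$.
\end{quote}

Since $f_j=O(2^jq)$, the lemma follows with $A=n$, $B=b$, $q=2^{\lceil\sqrt{\log_2n}\rceil}$ and $j=O(\sqrt{\log n})$.

Put $t$ at the origin. The endpoints of the staircase are free, so a box containing $t$ has its southwest corner in $[-a,0]\times[-b,0]$.

For $j=0$, follow the staircase to $(-a,0)$ and head east. Since $a<1$, any box that blocks the robot before it reaches $t$ must contain $t$. In that case, walk south to the corner of this box. The total length is at most $2(a+b)$.

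For $j\ge1$, we repeatedly shrink the staircase. If $a=0$ or $b=0$, then $t$ is an endpoint of the staircase and the robot walks there. Otherwise, let
\[
t'=\big(\min\{0,\,-a+A/q\},\ \min\{0,\,-b+B/q\}\big),\qquad Z=[t'_1,0]\times[t'_2,0].
\]

\textbf{Step 1: reach $Z$.} If the staircase meets $Z$, walk there. If not, it meets the line $y=t'_2$ west of $t'$, and later meets the line $x=t'_1$ south of $t'$. The part in between is a staircase for $t'$ of size at most $(A/q,B/q)$. Walk to this part and apply the induction hypothesis. The robot reaches either $t'\in Z$ or the southwest corner of a box $O$ containing $t'$. If $O$ also contains $t$, it is done. Otherwise, either the top side of $O$ has $y\le0$ or its right side has $x\le0$. Following the boundary of $O$ north and then east, or east and then north, leads into $Z$. The robot finds out which case holds by following the west and south sides of $O$ no farther than the axes.

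\textbf{Step 2: build a smaller staircase.} Take an east--north walk until it meets a coordinate axis. This walk stays in $Z$. Suppose it ends at $(0,-b')$, so that $b'\le\max\{0,b-B/q\}$. From there, take a west--north walk until it meets the $x$-axis or the old staircase. One of these happens before the walk leaves $[-a,0]\times[-b,0]$. In the second case, follow the old staircase back to $(-a,0)$. In reverse, the resulting path is a staircase for $t$ of size $(a',b')$ with $a'\le a$. If the east--north walk ends on the $x$-axis instead, a south--east walk gives the symmetric conclusion.

Each iteration decreases $a$ by at least $A/q$, decreases $b$ by at least $B/q$, or makes one of them zero. So there are at most $2q$ iterations. Outside the recursive call, an iteration has four parts, each of length at most $A+B$: moving along the staircase, a possible detour along the sides of $O$, moving northeast to an axis, and building the new staircase. For the detour, first follow the side whose distance to the axis is shorter, so that going out and back costs at most $A+B$. If both sides reach the axes, then $t\in O$, and returning to the corner replaces the last two parts. With the final walk to $t$, the total length is at most
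\[
2q\Big(f_{j-1}\frac{A+B}{q}+4(A+B)\Big)+(A+B)~\le~f_j(A+B).
\]
This completes the induction. \qed

\end{document}
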